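# Hyperfiniteness Characterizes Vanishing Connection Rates in Decentralized Linear Control on Bounded-Degree Network Families Closed Under Link Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disconnected agent cannot be attacked through the network, but neither can it receive or relay data. We ask which topologies let the agents of a large plant connect arbitrarily rarely. We consider locally coupled discrete time linear plants on bounded-degree graphs that admit a uniformly stabilizing distributed linear controller. A connection allows one exchange of messages between neighbors, and both the network speed and the state bound must be independent of the number of agents. For families of graphs closed under link removal, we prove a dichotomy. If the family is hyperfinite, a sufficiently fast network makes the average connection rate arbitrarily small for every such plant. Otherwise, there is a plant with scalar agents for which every deterministic protocol, event-triggered or not, has a worst-case rate bounded away from zero at all network speeds. When the graphs have strongly sublinear separators and messages outrun the plant couplings, the average rate can be made arbitrarily small without a faster network.

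## I. Introduction

Water distribution systems, power grids, and vehicle formations are operated by many agents, each of which senses and actuates a small part of the plant. The network that coordinates these agents also gives an adversary access to their software. Conventional event-triggered control does not close this access, since it saves transmissions while every receiver remains open.

Griffioen, Romagnoli, Krogh, and Sinopoli [1] proposed that agents leave the network altogether and return when a local condition is met. They give stability conditions for undirected connected graphs, and their three-agent simulation is disconnected about half of the time. Wei, Cheng, Clark, and Sinopoli [2], [3] added safety guarantees and reduced the number of topology-dependent computations. These works certify particular protocols on a given network. They leave open how far the number of connections can be reduced, and whether the reduction survives in large networks when each hop takes time. The limitation on event-triggering proved by Antunes and Hespanha [4] concerns transmissions in a single loop.

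Sleeping relays have also been studied without a plant [5]–[7]. In particular, staggered "green wave" schedules combine low duty cycles with low latency on lines, rings, grids, and trees [6]. We use such waves as a building block.

This article identifies the property of the topology that decides the question. A family of graphs is *hyperfinite* if deleting an arbitrarily small fraction of the vertices leaves components of bounded size [8]. For the locally coupled linear plants and bounded-degree graphs of Section II, our contributions are the following.

1. On a hyperfinite family, the average connection rate can be made arbitrarily small, using a network speed and a state bound that depend on the target rate but not on the number of agents (Theorem 1).
2. On a family with strongly sublinear separators, the speed used by the original controller is enough, provided that it exceeds the propagation speed of the plant (Theorem 2). This covers minor-free networks and nearest-neighbor networks in every fixed dimension.
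3. For families closed under link removal, hyperfiniteness is also necessary (Theorem 3). The lower bound applies to nonlinear and event-triggered protocols, including those that signal through the plant, and it holds on the disturbance-free trajectory.
4. Necessity rests on a result about graphs: every non-hyperfinite bounded-degree family has connected spanning subgraphs with arbitrarily large girth and average degree bounded away from two (Lemma 6).

The last result is a finite relative of the theorem of Gaboriau and Lyons [9]. The closest finite results known to us either allow new edges between nearby vertices [10] or assume sufficiently strong expansion [11]. Lemma 6 needs neither, although it does not assert that the subgraph is an expander.

Section II states the model. Section III constructs the protocols, and Section IV proves the converse and the characterization. Section V gives examples, and Section VI concludes.

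## II. Problem Formulation

### A. Preliminaries

A *family* $\mathbb G$ is a set of finite connected undirected graphs whose degrees are at most a common $\Delta\ge2$. The vertices of $G\in\mathbb G$ are the agents, and $N$ is their number. We write $d(i,j)$ for graph distance and $\mathcal B(i,r)$ for the closed ball of radius $r$. A *geodesic* is a shortest path, and the *girth* is the length of a shortest cycle. The family is *closed under link removal* if it contains every connected spanning subgraph of each of its members.

**Definition 1** ([8]). The family $\mathbb G$ is *hyperfinite* if for every $\varepsilon>0$ there is a $K$ such that each $G\in\mathbb G$ has a set $X$ of at most $\varepsilon N$ vertices for which all components of $G-X$ have at most $K$ vertices.

**Definition 2.** The family $\mathbb G$ has *strongly sublinear separators* if there are $c_s,\beta>0$ such that every $n$-vertex subgraph of a member can be split into components of at most $2n/3$ vertices by deleting at most $c_sn^{1-\beta}$ vertices.

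We use $\|\cdot\|$ for the maximum norm and its induced matrix norm. A matrix partitioned by agents has *range* at most $r$ if its $(i,j)$ block vanishes whenever $d(i,j)>r$. The range of a product is at most the sum of the ranges.

### B. System Model

On each graph, the plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k). \tag{1}$$

Agent $i$ measures $y_i$ and chooses $u_i$. A run is *admissible* if $\|x(0)\|$, $\|w(k)\|$, and $\|v(k)\|$ are at most $1$ for all $k$. We are given a reference controller

$$\xi(k+1)=A_c\xi(k)+B_cy(k),\qquad u(k)=C_c\xi(k)+D_cy(k), \tag{2}$$

with closed-loop matrix

$$F=\begin{bmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{bmatrix}.$$

**Definition 3.** A *design of depth $m$* assigns a plant (1) and a controller (2) to each $G\in\mathbb G$ so that the following hold, with constants independent of $G$.

- $A$ and $B$ have range at most $p$, and $A_c$ and $B_c$ have range at most $m$, for integers $1\le p<m$.
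- $C$, $C_c$, and $D_c$ are block diagonal.
- The norms of these matrices and the dimensions of each agent's variables are bounded.
- $\|F^k\|\le c_0\mu^k$ for all $k\ge0$, where $\mu<1$.

The inequality $p<m$ says that messages outrun the plant, a condition familiar from [12]. It can always be met by increasing $m$.

### C. Communication Model

Each sampling period is divided into $M$ synchronized slots. Slot $t$ occupies the interval $[t,t+1)$, and sample $k$ is taken at time $kM$. In each slot an agent is either connected or disconnected. Two neighbors that are both connected exchange one message in each direction, with no restriction on its length. A disconnected agent receives nothing.

The *information* of agent $i$ at time $t$ consists of the measurements $y_i(k)$ with $kM\le t$ and everything it received in slots before $t$. A *protocol* gives, for each graph and agent, deterministic rules that turn this information into connection decisions, messages, and control inputs. The rules may be nonlinear and time-varying, and they may be designed offline with full knowledge of the graph and the plant.

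Let $W_i$ be the set of slots in which agent $i$ is connected. The *connection rate* of a run is

$$\limsup_{k\to\infty}\frac1{Nk}\sum_{i}\big|W_i\cap[0,kM)\big|. \tag{3}$$

The rate of a protocol is the supremum of (3) over all graphs and admissible runs. The direct implementation of (2) has rate $m$. When $M=m$, it keeps all agents permanently connected.

### D. Problem Statement

A protocol is *scalable* if it uses the same $M$ on all graphs and there is a $\gamma$ such that $\|x(k)\|\le\gamma$ for all graphs, admissible runs, and $k$. We seek the families on which every design has scalable protocols of arbitrarily small rate. As in [1], stability is required in the absence of attacks, and connections measure the opportunity for an attack.

## III. Network Connection Protocol

### A. Timetables and State Estimation

**Definition 4.** A *timetable* assigns a set of slots $W_i$ to each agent. Its *density* is

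$$\limsup_{t\to\infty}\frac1{Nt}\sum_i|W_i\cap[0,t)|.$$

A *journey* is a walk $i_0,\dots,i_l$ together with slots $t_1<\dots<t_l$ such that $t_q\in W_{i_{q-1}}\cap W_{i_q}$. It arrives at time $t_l+1$. The timetable has *speed $s$ and lag $T$* if, for all $i\ne j$ and all integers $t\ge0$, some journey from $i$ to $j$ uses only slots from $t$ onward and arrives by $t+T+d(i,j)/s$.

Following a timetable gives a rate equal to $M$ times its density. Lemma 1 shows that a design tolerates any fixed lag and a slight loss of speed. Its proof combines predictor feedback [13] with occasional pauses of the controller.

**Lemma 1.** For every design of depth $m$ there is an $\bar m<m$ with the following property. Suppose that every graph has a timetable with speed $s\le1$ and lag $T$, where $sM>\bar m$. Then some scalable linear protocol follows these timetables. Its inputs, memory, and message dimensions are bounded independently of $G$.

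*Proof.* Choose $L\ge2$ such that $\|F^{L-1}\|\|A\|\le1/2$ on all graphs. Let $\theta_k=0$ if $L$ divides $k$, and let $\theta_k=1$ otherwise. Put $F_k=F$ when $\theta_k=1$ and $F_k=\operatorname{diag}(A,0)$ otherwise. Products of consecutive $F_k$ decay exponentially, uniformly in $G$.

Set $\bar m=m-(m-p)/L$ and $\nu=sM$, so that $\nu>\bar m>p$. Choose integers $H>D\ge1$ with

$$(\nu-p)D\ge T+2m,\qquad(\nu-\bar m)H\ge\nu D+T+m. \tag{4}$$

With $\tilde y=y-C\hat x$ and zero initial conditions, consider the controller

$$\begin{aligned}
\hat x(k+1)&=A\hat x(k)+Bu(k)-\theta_kB\big(C_c\eta(k)+D_c\tilde y(k)\big),\\
\eta(k+1)&=\theta_k\big(A_c\eta(k)+B_c\tilde y(k)\big),\\
z(k)&=A^D\hat x(k-D)+\textstyle\sum_{l=1}^DA^{l-1}Bu(k-l),\\
\xi(k+1)&=\theta_k\big(A_c\xi(k)+B_cCz(k)\big),\\
u(k)&=\theta_k\big(C_c\xi(k)+D_cCz(k)\big).
\end{aligned}\tag{5}$$

Variables with negative time index are zero.

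*Stability.* Let $e=x-\hat x$. The pair $(e,\eta)$ evolves according to $F_k$ with a bounded input, so it is uniformly bounded. For $k\ge D$,

$$x(k)-z(k)=A^De(k-D)+\sum_{l=1}^DA^{l-1}w(k-l).$$

For $k<D$, this difference is $A^kx(0)+\sum_{l=1}^kA^{l-1}w(k-l)$. It is therefore uniformly bounded. Consequently $(x,\xi)$ also evolves according to $F_k$ with a bounded input, which bounds $x$ and $u$.

*Implementation.* Let $\phi=(z,\xi)$ and $\psi=(\hat x,\eta)$. At sample $k$, agent $i$ will compute $\phi_i(k)$ and $\psi_i(k-D)$. The first of these determines $u_i(k)$. Agents time-stamp these values and their measurements. Whenever they are connected, they forward all data that are at most $H+D$ samples old. Data created by agent $j$ a total of $n\ge1$ samples earlier, with $n\le H+D$, are then available to agent $i$ if

$$d(i,j)\le\nu n-T. \tag{6}$$

Let $r_t=m$ when $\theta_t=1$ and $r_t=p$ otherwise. After eliminating $u$, (5) expresses $\phi(k)$ and $\psi(k)$ through variables with indices $k'\in[k-D,k)$. Each coefficient has range at most $\sum_{t=k'}^{k-1}r_t$. This bound is preserved by substitution, and

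$$\sum_{t=k'}^{k-1}r_t\le\bar m(k-k')+m.$$

Moreover, $y$ enters only the equations for $\psi$, and $\psi$ enters those for $\phi$ only through $A^D\hat x(k-D)$, whose coefficient has range at most $pD$.

Expand $\phi(k)$ and $\psi(k-D)$ by substitution until every remaining $\phi$ or $\psi$ has index at most $k-H$. Two kinds of terms occur.

- A measurement $y(k-n)$, with $D<n\le H$, has a coefficient of range at most $\bar m(n-D)+pD+2m$. By (4), this is at most $\nu n-T$.
- A variable $\phi(k-n)$ or $\psi(k-n)$, with $H\le n<H+D$, has a coefficient of range at most $\bar mn+m$. By (4), this is at most $\nu(n-D)-T$, and the variable was computed at least $n-D$ samples earlier.

By (6), agent $i$ has all the data it needs. Its stored data originate within $(H+D)M$ hops, so their dimension is bounded independently of $G$. ∎

### B. Hyperfinite Networks

Theorem 1 gives the sufficient condition. Its second assertion uses a weighting argument of the kind found in [14].

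**Theorem 1.** Let $\mathbb G$ be hyperfinite. For every design and every $\varepsilon>0$, there are an $M$ and a scalable protocol with rate at most $\varepsilon$. If $\mathbb G$ also contains all connected subgraphs of its members, then each individual agent can be held to at most $\varepsilon$ connections per sample in the long run.

*Proof.* Choose an integer $q\ge5/\varepsilon$ and put $r=qm$. There is a $K$ such that every graph has a set $X$ with $|X|\le N/(r\Delta^{r+1})$ whose deletion leaves components of at most $K$ vertices. Let $M=m+2K$, and repeat the following block of $qM\ge r+2K$ slots.

1. For $r$ slots, connect every agent within distance $r$ of $X$.
2. During the next $2K$ slots, each component of $G-X$ gathers its data at the root of a spanning tree, one level at a time, and sends the result back down. Each agent connects at most four times.
3. Disconnect all agents for the remainder of the block.

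A geodesic of length at most $r$ either meets $X$ or lies in one component. In the first case step 1 carries data along it, and in the second case step 2 joins its ends. The timetable therefore has speed $r/(qM)=m/M$ and lag $2qM$, and Lemma 1 applies.

A ball of radius $r$ has at most $\Delta^{r+1}$ vertices, so at most $N/r$ agents take part in step 1. There are thus at most $5N$ connections in a block, and the rate is at most $5/q\le\varepsilon$.

For the second assertion, fix $\alpha\in(0,1)$ and give the vertices positive weights of total $1$. Define the level of a vertex as the floor of the logarithm of its weight to base $\Delta/\alpha$. Let $J=\lceil1/\alpha\rceil$, and make three deletions.

First delete each vertex that has a neighbor at least two levels higher. This costs weight at most $\alpha$. Next delete the lightest residue class of levels modulo $J$, at cost at most $\alpha$. Within each remaining component, weights differ by a factor of at most $(\Delta/\alpha)^J$. Finally, apply Definition 1 to each such component with parameter $\alpha(\alpha/\Delta)^J$, at total cost at most $\alpha$.

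We have deleted weight at most $3\alpha$, and the component sizes are bounded by a $K$ independent of the graph and the weights. The minimax theorem now gives a distribution on such deletion sets under which each vertex is deleted with probability at most $3\alpha$. Approximate it by a rational distribution with bound $4\alpha$, and take $4\alpha=1/(r\Delta^{r+1})$. Cycle through the sets in successive blocks with these frequencies. Each agent then takes part in step 1 in at most a fraction $1/r$ of the blocks. ∎

### C. Networks With Strongly Sublinear Separators

The network speed in Theorem 1 may grow as $\varepsilon$ decreases. We now remove this dependence under Definition 2. Lemma 2 treats a component whose size is polynomial in the permitted lag, using the waves of [5], [6].

**Lemma 2.** Fix an integer $n\ge1$ and numbers $\kappa,\varepsilon>0$. For all sufficiently large $\ell$, every connected graph with at most $\ell^\kappa$ vertices has a periodic timetable with density at most $\varepsilon$, speed $n/(n+6)$, and lag $(n+6)\sqrt\ell$.

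*Proof.* Let $\Lambda=2n+5$ and $K=\ell^{1/8}$. Call a vertex $i$ *bad at scale $P$* if

$$|\mathcal B(i,\Lambda P)|>K|\mathcal B(i,P)|,$$

and *good* otherwise. Consider the $Q$ powers of $\Lambda$ in $[\ell^{1/4},\ell^{1/2}]$. For each vertex, the ratios of successive ball sizes have product at most $\ell^\kappa$, so the vertex is bad at no more than $8\kappa$ of these scales. Fix a scale $P$ at which the fraction of bad vertices is at most $8\kappa/Q$. Keep those vertices permanently connected.

Choose a maximal set of good vertices with pairwise distances greater than $2P$. Around each of them, take a breadth-first tree spanning the ball of radius $(n+2)P$.

Each vertex lies in at most $K$ trees. Indeed, the roots of the trees containing it have disjoint balls of radius $P$. If $z$ is the root with the smallest such ball, all these balls lie in $\mathcal B(z,\Lambda P)$, and $z$ is good.

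In each tree, connect both ends of every edge between depths $q-1$ and $q$ in the slots congruent to $q$ or $-q$ modulo $P$. Each tree costs each of its vertices at most four slots per period. The density is at most $8\kappa/Q+4K/P$, which tends to zero as $\ell\to\infty$.

Consider a geodesic of length at most $nP$. If all its vertices are bad, it can be traversed without waiting. Otherwise it passes within $2P$ of a root, so its ends lie in that root's tree and their depths sum to at most $(n+4)P$. A message waits fewer than $P$ slots, travels to the root, waits fewer than $P$ slots again, and travels to its destination. In either case the trip takes at most $(n+6)P$ slots.

Cutting a longer geodesic into such segments proves the claim. ∎

We use the following theorem of Dvořák and Norin [15]. If $\mathbb G$ has strongly sublinear separators, there is a polynomial $f$ with the following property. Among any $t$ disjoint connected subgraphs of radius at most $\ell$ in a member of $\mathbb G$, at most $f(\ell)t$ pairs are joined by an edge. We may take $f$ to have positive integer coefficients.

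Lemma 3 is a version of the short paths closure lemma of Drange et al. [16]. We include their argument to verify the polynomial dependence on $\ell$.

**Lemma 3.** If $\mathbb G$ has strongly sublinear separators, there is a polynomial $f_1$ with the following property. For every $G\in\mathbb G$, vertex set $X$, and integer $\ell\ge1$, there is a set $X'\supseteq X$ with $|X'|\le f_1(\ell)|X|$ that contains a geodesic between any two vertices of $X$ at distance at most $\ell$.

*Proof.* Assume that $X\ne\emptyset$, and let $h=2f(\ell)+1$. Start with one singleton *cell* for each vertex of $X$. A vertex outside the cells *sees* a cell vertex if it reaches that vertex by a path of length at most $\ell$ that otherwise avoids the cells.

While some vertex sees $h$ distinct cells, choose one such path to each of them. Make the union of these paths, without their last vertices, a new cell. It has radius at most $\ell$, has at most $h\ell$ vertices, and is adjacent to $h$ earlier cells. After $|X|$ steps there would be $2|X|$ cells and more than $2f(\ell)|X|$ adjacent pairs. Hence the process stops sooner.

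Let $Y$ be the union of the final cells. Then $|Y|\le2h\ell|X|$, and each vertex outside $Y$ sees at most $h^2\ell$ vertices of $Y$.

For each pair in $Y$ joined by a geodesic of length at most $\ell$ with nonempty interior outside $Y$, select one such geodesic. Its second vertex is a neighbor of $Y$ that sees both ends. At most $\Delta|Y|(h^2\ell)^2$ paths are therefore selected. Let $X'$ be their union with $Y$.

A geodesic of length at most $\ell$ between vertices of $X$ can be cut at its visits to $Y$. Replacing each part that has an interior by the selected path gives a geodesic inside $X'$. ∎

**Theorem 2.** Let $\mathbb G$ have strongly sublinear separators. For every design of depth $m$, every $M\ge m$, and every $\varepsilon>0$, there is a scalable protocol with $M$ slots per sample and rate at most $\varepsilon$.

*Proof.* Choose $n$ with $nM/(n+7)>\bar m$. By Lemma 1, it suffices to construct timetables with speed $n/(n+7)$, a common lag, and density at most $\varepsilon/M$.

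As in [17], repeatedly delete a separator from any component with more than $\ell^\kappa$ vertices. Splitting a component of size $t$ charges at most $c_st^{-\beta}$ to each of its vertices. The successive components containing a vertex shrink by a factor of at least $3/2$. The deleted set $X$ therefore satisfies

$$|X|\le\frac{c_s}{1-(2/3)^\beta}\,\ell^{-\kappa\beta}N.$$

Fix $\kappa$ with $\kappa\beta>1+\deg f_1$. For all large integers $\ell$, Lemma 3 then gives $|X'|\le N/\ell$.

Keep $X'$ and the neighbors of $X$ permanently connected. In each component of $G-X$, also run the timetable of Lemma 2. The density is at most $\varepsilon/M$ for large $\ell$. We may further assume that $(n+6)\sqrt\ell\le\ell/n$.

Cut a geodesic at its visits to $X$, and consider a part of length $l$ between consecutive visits. If $l\le\ell$, its ends are joined through $X'$ in $l$ slots. If $l>\ell$, its first and last edges are always available and its interior lies in one component. Its ends are then joined in time at most

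$$(1+6/n)l+(n+6)\sqrt\ell\le(1+7/n)l.$$

An initial or final part of length $l$ takes at most $(1+6/n)l+\ell$ slots, as does a geodesic of length $l$ that avoids $X$. Summing over the parts gives speed $n/(n+7)$ and lag $2\ell$. ∎

**Remark 1.** Theorem 2 bounds the average over the agents, and a small fraction of them remain permanently connected. In both theorems, the state bound and message dimensions may grow as $\varepsilon$ decreases.

## IV. Limits on Disconnection

The converse has three steps. Stability forces information to travel at a definite speed. On a graph with large girth and many edges, this speed forces frequent connections. Finally, every non-hyperfinite family contains such graphs as spanning subgraphs.

A *one-sided* journey is defined as in Definition 4, except that only the receiver must be connected: $t_q\in W_{i_q}$. One-sided speed is defined accordingly.

### A. Stability Forces Information to Travel

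For an integer $m\ge2$, let $a=\Delta^{m-1}$ and $b=\Delta^{-2}$. Consider the scalar agents

$$x_i(k+1)=ax_i(k)+u_i(k)-b\sum_{j:\,d(i,j)=1}u_j(k)+w_i(k),\qquad y_i=x_i+v_i. \tag{7}$$

As in the water system of [1], the agents interact only through their inputs. The *quiet run* is the run with $x(0)=0$, $w=0$, and $v=0$.

**Lemma 4.** On every family, (7) is the plant of a design of depth $m$. Suppose that a protocol for (7) is scalable, with $M$ slots per sample and state bound $\gamma$. Let $W_i$ be the connection slots of its quiet run. Then, on every graph, the timetable

$$W_i^+=W_i\cup\{t:t\equiv-1\ (\mathrm{mod}\ M)\}$$

has one-sided speed $(m-1)/(2M)$ and lag $M(1+\log_2(4\gamma))$.

*Proof.* Let $\mathcal A$ be the adjacency matrix, so that $B=I-b\mathcal A$. Put $\Pi=\sum_{l=0}^{m-1}(b\mathcal A)^l$, and use the controller

$$u=\xi,\qquad \xi(k+1)=-a\Pi\big(ay(k)+B\xi(k)\big).$$

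Its coefficients have range at most $m$, and

$$F=\begin{bmatrix}I\\-a\Pi\end{bmatrix}\begin{bmatrix}aI&B\end{bmatrix}.$$

The product of these factors in the opposite order is $a(b\mathcal A)^m$, whose norm is at most $1/2$. This proves the first assertion.

The Neumann series gives $\|B^{-1}\|\le2$ and $(B^{-1})_{ji}\ge b^{d(i,j)}$. Fix an agent $i$ and a sample $k_1\ge1$. Compare the quiet run with the run whose only disturbance is $w_i(k_1-1)=1$. Write $\delta x$ and $\delta u$ for the differences between the runs, and put $\zeta=B^{-1}\delta x$. Then $\|\zeta\|\le4\gamma$ and

$$\zeta_j(k_1)\ge b^{d(i,j)},\qquad\zeta_j(k+1)=a\zeta_j(k)+\delta u_j(k)\quad(k\ge k_1).$$

Let $\tau_j$ be the first time at which the information of agent $j$ differs between the runs. Thus $\tau_i=k_1M$, and $\tau_j>k_1M$ for $j\ne i$. If $\tau_j>(k_1+n)M$ for an integer $n\ge0$, then $\delta u_j$ vanishes through sample $k_1+n$, so $a^{n+1}b^{d(i,j)}\le4\gamma$. Since $a\ge2$, it follows that

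$$\tau_j\le k_1M+M\log_2(4\gamma)+\frac{2M}{m-1}\,d(i,j). \tag{8}$$

Let $j\ne i$ and $t=\tau_j-1$. The first difference reaches agent $j$ in one of two ways.

- *Its reception in slot $t$ differs.* Its connection decision in that slot is the same in both runs, so $t\in W_j$. Some neighbor $j'$ acts differently in that slot, so $\tau_{j'}\le t$.
- *Its measurement at time $t+1=(k+1)M$ differs.* The quantities $x_j(k)$, $u_j(k)$, and $w_j(k)$ agree in the two runs. By (7), some neighbor $j'$ has a different input at sample $k$, so $\tau_{j'}\le kM\le t$.

In both cases $t\in W_j^+$, and a neighbor satisfies $\tau_{j'}\le t$. Tracing these neighbors backward must end at $i$. This gives a one-sided journey that starts no earlier than $k_1M$ and arrives at $\tau_j$. Every starting time precedes some $k_1M$ by at most $M$, so (8) proves the claim. ∎

### B. Large Girth Forces Connections

**Lemma 5.** For all $c,s,T>0$ there is a $g$ with the following property. Suppose that a connected graph of maximum degree at most $\Delta$ has girth greater than $g$ and at least $(1+c)N$ edges. Then every timetable with one-sided speed $s$ and lag $T$ has density at least $cs/(2\Delta)$.

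*Proof.* Choose an integer $n\ge2$ such that $\tau=\lceil T+n/s\rceil\le2(n-1)/s$, and let $g=\tau+2n$. Fix a window $[t_0,t_0+\tau)$.

For $1\le d(i,j)\le n$, let $\sigma(i,j)$ be the earliest arrival of a one-sided journey from $i$ to $j$ that starts no earlier than $t_0$. Then $\sigma(i,j)-1$ belongs both to $W_j$ and to the window. Such a journey has at most $\tau$ hops. By the girth assumption, erasing its loops leaves a journey along the unique geodesic. Hence $\sigma(i,\cdot)$ increases strictly along geodesics leaving $i$.

For $1\le q\le n$, define

$$\sigma_q(j)=\max\{\sigma(i,j):1\le d(i,j)\le q\}.$$

This is nondecreasing in $q$. Choose a maximizer $i$, and let $\pi_q(j)$ be the neighbor of $j$ on the geodesic to $i$. If $q<n$ and $j'\ne\pi_q(j)$ is another neighbor of $j$, then the geodesic from $i$ to $j'$ passes through $j$. Therefore

$$\sigma_{q+1}(j')>\sigma_q(j). \tag{9}$$

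Let $S_q=\{j:\sigma_{q+1}(j)=\sigma_q(j)\}$. Every edge $jj'$ inside $S_q$ satisfies $j'=\pi_q(j)$ or $j=\pi_q(j')$. Otherwise, applying (9) in both directions would give $\sigma_q(j')>\sigma_q(j)>\sigma_q(j')$. Thus $S_q$ spans at most $|S_q|$ edges, and

$$(1+c)N\le|S_q|+\Delta(N-|S_q|).$$

At least $cN/\Delta$ vertices consequently lie outside $S_q$.

Each strict increase of $\sigma_q(j)$ supplies a new slot of $W_j$ in the window. Summing over $q=1,\dots,n-1$, the window contains at least $(n-1)cN/\Delta$ connections. This holds for every window, so the density is at least $(n-1)c/(\Delta\tau)\ge cs/(2\Delta)$. ∎

### C. Subgraphs of Large Girth

Pak and Smirnova-Nagnibeda [18] used powers of a random walk to pass to graphs with small spectral radius. We use long random walks in the same spirit. We place their ends on a set so sparse that the walks rarely collide, which allows them to be realized inside the original graph.

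**Lemma 6.** If $\mathbb G$ is not hyperfinite, there is a $c>0$ such that, for every $g$, some $G\in\mathbb G$ has a connected spanning subgraph with girth greater than $g$ and at least $(1+c)N$ edges.

*Proof.* Let $\varepsilon\in(0,1)$ be a value for which Definition 1 fails. Put

$$\rho=1-\frac{\varepsilon^2}{16\Delta^2},\qquad\delta=\rho^{n/2},$$

where the integer $n$ is so large that $4\delta^4\le1/2$ and

$$2(n+1)\delta^2+64(n+1)^2\delta+32\delta^7\le\tfrac12. \tag{10}$$

These constants do not depend on $g$. Given an integer $g\ge2$, set $K=\Delta^{2ng+1}$, and choose $G\in\mathbb G$ that violates Definition 1 for $\varepsilon$ and $K$.

*Step 1: A region where random walks spread.* Begin with $U$ equal to the vertex set and $X=\emptyset$. Suppose that a nonempty set $S\subseteq U$ with $|S|\le K$ has fewer than $\varepsilon|S|/2$ neighbors in $U\setminus S$. Add these neighbors to $X$, and remove both them and $S$ from $U$. Repeat for as long as possible.

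At the end, $|X|\le\varepsilon N/2$, and the components of $G-(X\cup U)$ have at most $K$ vertices. Hence $|U|>\varepsilon N/2$. In the induced graph $G[U]$, every set $S$ of at most $K$ vertices has at least $\varepsilon|S|/2$ outgoing edges.

Let $\mathcal L$ be the Laplacian of $G[U]$. The discrete Cheeger inequality [19] states that if every subset $S$ of the support of a vector $\varphi$ has at least $h|S|$ outgoing edges, then $\varphi^T\mathcal L\varphi\ge h^2\varphi^T\varphi/(2\Delta)$. The symmetric stochastic matrix $P=I-\mathcal L/(2\Delta)$ therefore has spectrum in $[0,\rho]$ when restricted to any set of at most $K$ vertices. A walk of length $t$ stays in a ball of at most $\Delta^{t+1}$ vertices, so

$$P^t(i,j)\le\rho^t\qquad(i,j\in U,\ \ t\le2ng). \tag{11}$$

*Step 2: Random routes.* Make each vertex of $U$ a *center* independently with probability $\delta$. Independently, for each sequence $\omega=(i_0,\dots,i_{2n})$ in $U$, take a Poisson number of copies with mean

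$$\frac2\delta\prod_{t=1}^{2n}P(i_{t-1},i_t).$$

Call a copy a *route* if both its ends are centers and $i_0\notin\{i_n,\dots,i_{2n}\}$. By (11), the expected number of routes is at least

$$2\delta|U|\big(1-(n+1)\delta^2\big).$$

Let $\Gamma$ be the multigraph whose vertices are the centers and whose edges are the routes. It has no loops.

Counting both orientations, the Poisson intensity of copies joining two given distinct vertices $i,j$ is $(4/\delta)P^{2n}(i,j)$. For $2\le l\le g$, the expected number of cycles of length $l$ in $\Gamma$ is therefore at most

$$\delta^l(4/\delta)^l\operatorname{tr}P^{2nl}\le|U|(4\delta^4)^l.$$

The sum over these lengths is at most $32\delta^8|U|$.

*Step 3: Collisions.* A route has two halves: $\{i_0,\dots,i_n\}$, attached to $i_0$, and $\{i_n,\dots,i_{2n}\}$, attached to $i_{2n}$. Two different routes *collide* if they have intersecting halves attached to different centers.

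Orient the two routes so that these halves come first. Fix a meeting vertex and its positions $t,t'\le n$ on the routes. There are $|U|(n+1)^2$ choices. By symmetry of $P$, the intensity of pairs of copies with this meeting is $(4/\delta)^2$ times the law of four independent walks from the meeting vertex. Their lengths are $t$, $t'$, $2n-t$, and $2n-t'$.

The first two walks must end at distinct vertices, and so must the two walks of each route. If all four ends are distinct, they are all centers with probability $\delta^4$. Otherwise, one of three coincidences occurs, each involving the end of a walk of length at least $n$. By (11), these coincidences have total probability at most $3\rho^n=3\delta^2$. Given any of them, the ends are all centers with probability at most $\delta^2$.

The expected number of colliding pairs is thus at most

$$|U|(n+1)^2(4/\delta)^2(\delta^4+3\delta^4)=64(n+1)^2\delta^2|U|.$$

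*Step 4: Deletion.* The expected number of centers is $\delta|U|$. By (10), there is an outcome in which the number of routes exceeds the combined number of centers, colliding pairs, and cycles of length at most $g$ by at least $\delta|U|/2$.

Fix this outcome. Delete one route from each colliding pair and from each such cycle, and then discard isolated centers. The remaining $\Gamma$ has girth greater than $g$, and its edges outnumber its vertices by at least $\delta|U|/2$.

*Step 5: Realization in $G$.* For each remaining route, let $t$ be the first index with $i_t\in\{i_n,\dots,i_{2n}\}$. Then $1\le t\le n$. Shorten its first half to $\{i_0,\dots,i_{t-1}\}$. The two halves are now disjoint and joined by the edge $i_{t-1}i_t$.

For each center, take the union of its attached halves. These sets are connected, and they are pairwise disjoint because no collision remains. Choose a spanning tree in each set, and add the joining edge of each route. Contracting the trees recovers $\Gamma$. The resulting subgraph of $G$ therefore has girth greater than $g$ and the same excess of edges over vertices as $\Gamma$.

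Finally, add all other vertices of $G$, and add edges of $G$ between distinct components until the subgraph is connected. This creates no cycle, and it adds at least as many edges as vertices. The lemma follows with $c=\delta\varepsilon/4$. ∎

### D. Characterization

The preceding results combine into the main theorem. The plant on each member of the family is coupled along the edges of that member.

**Theorem 3.** Let $\mathbb G$ be a bounded-degree family closed under link removal. The following are equivalent.

1. $\mathbb G$ is hyperfinite.
2. For every design and every $\varepsilon>0$, there are an $M$ and a scalable protocol with rate at most $\varepsilon$.
3. For every $c>0$, the members of $\mathbb G$ with at least $(1+c)N$ edges have bounded girth.

If these conditions fail, there is a $c_*>0$, depending only on $\mathbb G$, with the following property. For every $m\ge2$ and every $M$, each scalable protocol for (7) has connection rate at least

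$$c_*(m-1)-1 \tag{12}$$

on the quiet run of some graph in $\mathbb G$.

*Proof.* Theorem 1 shows that 1) implies 2). Lemma 6 and closure under link removal show that 3) implies 1).

Suppose that 3) fails for some $c>0$, and take any scalable protocol for (7). By Lemma 4, the timetables $W^+$ have one-sided speed $s=(m-1)/(2M)$ and a lag that is the same on all graphs. Choose a member with at least $(1+c)N$ edges whose girth exceeds the corresponding $g$ of Lemma 5. On this graph, $W^+$ has density at least $c(m-1)/(4\Delta M)$.

Passing from $W^+$ to $W$ removes at most one slot per agent and sample. This proves (12) with $c_*=c/(4\Delta)$. For large $m$, the bound is positive and independent of $M$ and $\gamma$, so 2) fails. ∎

**Remark 2.** The reference controller for (7) has rate $m$. For large $m$, (12) therefore limits the benefit of any triggering rule to a constant factor determined by the family.

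**Remark 3.** It is suggested in [1] that agents could broadcast continuously and trigger only their reception. Lemmas 4 and 5 require only the receiver to be connected. Theorem 3 consequently holds for that variant as well, with the rate counting reception slots alone.

## V. Examples

**Networks in physical space.** Graphs excluding a fixed minor, including planar graphs, have separators of order $n^{1/2}$ [20]. For fixed $k$ and $d\ge2$, subgraphs of $k$-nearest-neighbor graphs in $\mathbb R^d$ have separators of order $n^{1-1/d}$, however unevenly the points are placed [21]. Theorem 2 applies to bounded-degree families of either kind. A design that keeps all agents permanently connected can thus be replaced, on the same network, by a scalable protocol in which they are disconnected for 99% of the time on average.

**Expanders.** A bounded-degree family of expanders of unbounded size is not hyperfinite. Theorem 3 gives the lower bound (12) on its closure under link removal, however weak the uniform expansion is and however many short cycles the original graphs have.

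**The closure assumption is needed.** Let $H$ range over a bounded-degree family of expanders, and consider the Cartesian products $H\times H$. These are again expanders, but they satisfy condition 2) of Theorem 3.

To see this, fix $r$ and let $r'=\min(r,|H|)$. Choose a maximal set $Z$ of vertices of $H$ with pairwise distances greater than $2r$. Then $|Z|\le|H|/r'$, and a breadth-first forest rooted at $Z$ has depth at most $2r$.

In each copy $\{i\}\times H$, gather data at $\{i\}\times Z$ along this forest. Connect the agents in $H\times Z$ for $r'$ slots, and send the results back down the forest. Then repeat with the coordinates exchanged. Within $10r$ slots, every pair at distance at most $r$ is joined, using at most $10$ connections per agent on average. Taking $r=qm$ and $M=10m$, Lemma 1 gives a scalable protocol with rate at most $10/q$.

## VI. Conclusion

For locally coupled linear plants on bounded-degree families closed under link removal, hyperfiniteness is necessary and sufficient for every design to admit scalable protocols with arbitrarily small connection rates. Fixed timetables suffice when the condition holds. When it fails, there are plants for which no triggering rule or network speed removes the lower bound. With strongly sublinear separators, the average rate can be made arbitrarily small at the original network speed.

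We have not determined which other hyperfinite families avoid an increase in speed. The model also assumes synchronized slots, an exact plant model, and unrestricted message length. Relaxing these assumptions, and protecting agents during the connections that remain, are left for future work.

## References

[1] P. Griffioen, R. Romagnoli, B. H. Krogh, and B. Sinopoli, "Reducing attack opportunities through decentralized event-triggered control," arXiv:2208.00146, 2022.

[2] A. H. Wei, S. Cheng, A. Clark, and B. Sinopoli, "Verifiably safe decentralized control via event-triggered topology switching," arXiv:2611.23415, 2026.

[3] A. H. Wei, S. Cheng, A. Clark, and B. Sinopoli, "A scalable decentralized event-triggered topology-switching protocol for verifiable safe control in multi-agent systems," arXiv:2611.21513, 2026.

[4] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

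[5] G. Lu, N. Sadagopan, B. Krishnamachari, and A. Goel, "Delay efficient sleep scheduling in wireless sensor networks," in *Proc. IEEE INFOCOM*, 2005.

[6] S. Guha, C.-K. Chau, and P. Basu, "Green wave: Latency and capacity-efficient sleep scheduling for wireless networks," in *Proc. IEEE INFOCOM*, 2010.

[7] S. Chatterjee, R. Gmyr, and G. Pandurangan, "Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity," in *Proc. ACM PODC*, 2020.

[8] G. Elek, "The combinatorial cost," *L'Enseignement Mathématique*, vol. 53, 2007.

[9] D. Gaboriau and R. Lyons, "A measurable-group-theoretic solution to von Neumann's problem," *Inventiones Mathematicae*, vol. 177, 2009.

[10] G. Kun, "Expanders have a spanning Lipschitz subgraph with large girth," arXiv preprint, 2013.

[11] I. Benjamini, M. Fraczyk, and G. Kun, "Expander spanning subgraphs with large girth," *Israel Journal of Mathematics*, 2022.

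[12] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems & Control Letters*, vol. 54, 2005.

[13] A. Manitius and A. W. Olbrot, "Finite spectrum assignment problem for systems with delays," *IEEE Transactions on Automatic Control*, vol. 24, 1979.

[14] M. Romero, M. Wrochna, and S. Živný, "Treewidth-pliability and PTAS for Max-CSPs," in *Proc. ACM-SIAM SODA*, 2021.

[15] Z. Dvořák and S. Norin, "Strongly sublinear separators and polynomial expansion," *SIAM Journal on Discrete Mathematics*, vol. 30, 2016.

[16] P. G. Drange et al., "Kernelization and sparseness: The case of dominating set," in *Proc. STACS*, 2016.

[17] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM Journal on Computing*, vol. 9, 1980.

[18] I. Pak and T. Smirnova-Nagnibeda, "On non-uniqueness of percolation on nonamenable Cayley graphs," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 330, 2000.

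[19] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks," *Transactions of the American Mathematical Society*, vol. 284, 1984.

[20] N. Alon, P. Seymour, and R. Thomas, "A separator theorem for nonplanar graphs," *Journal of the American Mathematical Society*, vol. 3, 1990.

[21] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, "Separators for sphere-packings and nearest neighbor graphs," *Journal of the ACM*, vol. 44, 1997.
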